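\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\GF}{\Gamma_0(X)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{Isometries and proximal mappings in random position:\\
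exact laws of cycles and gap vectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke and Wang attached cycles and a gap vector to a convex function and an
arbitrary isometric root of the identity. We ask how these objects are
distributed when the function and the isometry are in random relative position,
and we give exact answers in Euclidean space. Under random translations, the
phantom gap vectors determine the root precisely up to inversion. When $m$
supercoercive convex functions are moved independently at random, the joint law
of the step lengths of their proximal cycle does not depend on the order of the
functions. For convex bodies, we compute the law of the gap vector from the
intrinsic volumes. Finally, the least-norm cycle of a convex set and a
Haar-distributed isometry has a variational characterization in law.
\end{abstract}

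\section{Introduction}

In \cite{BW}, Bauschke and Wang extend a lemma of Simons \cite{Simons} and
obtain a gap vector for a convex function and any isometric root of the
identity. Their work grew out of the resolution of the geometry conjecture
\cite{ABRW,ABW}, where the isometry is the right shift. In their framework the
isometry is a variable, and the gap vector depends on it only implicitly. This
suggests the following question:
\begin{quote}
\emph{How are cycles and gap vectors distributed when the function and the
isometry are in random relative position?}
\end{quote}

\emph{Contributions.}
We answer this question for three invariant notions of random position.
\begin{enumerate}
\item \emph{Translations.} We find the law of the phantom gap vector of a
randomly translated function. Two roots $R$ and $\tilde R$ with the same fixed
points give the same law for every function if and only if
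$\tilde R=R^{\pm1}$ (Theorem~\ref{t:translate}).
\item \emph{Euclidean motions.} If $m$ supercoercive functions are moved
independently, then all $(m-1)!$ cyclic orders give the same joint law of step
lengths (Theorem~\ref{t:order}). For convex bodies we obtain an explicit
kinematic formula for the gap vector (Theorem~\ref{t:kinematic}).
\item \emph{Haar isometries.} A Haar-distributed $R$ in the equation
$z=\Prox_fRz$ may be replaced by the mapping $z\mapsto\|z\|w$, where $w$ is a
uniform unit vector, without changing the law of the least-norm solution
(Theorem~\ref{t:haar}). For a closed convex set $C$, that solution is
distributed as the least-norm minimizer of $\|x\|-\scal{w}{x}$ over $C$
(Theorem~\ref{t:variational}).
\end{enumerate}

\emph{Notation and terminology.}
We work in $X=\RR^n$ with $n\geq2$, and we follow \cite{BC} for convex analysis
and \cite{Schneider} for convex geometry. The class $\GF$ consists of the proper
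lower semicontinuous convex functions. For $f\in\GF$ we write $f^*$ for the
conjugate and $\Prox_f=(\Id+\partial f)^{-1}$. The function $f$ is
\emph{supercoercive} if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$;
equivalently, $\dom f^*=X$. A nonempty closed convex set $C$ has indicator
function $\iota_C$, projector $P_C$ and normal cone operator $N_C$. If $C$ is
compact, it is a \emph{convex body}. Its \emph{intrinsic volumes} $V_j(C)$ are
then defined by Steiner's formula
\begin{equation}\label{e:steiner}
\operatorname{vol}\{x\mid \dist(x,C)\leq r\}
=\sum_{j=0}^n\kappa_{n-j}V_j(C)r^{n-j},
\end{equation}
where $\kappa_j$ is the volume of the unit ball of $\RR^j$.

The derivative of a Lipschitz mapping $F$, which exists almost everywhere, is
$F'$. For a matrix $M$, the \emph{compound matrix} $\Lambda^kM$ consists of the
$k\times k$ minors of $M$, indexed by $k$-element subsets of $\{1,\dots,n\}$,
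and $\cof M$ is the cofactor matrix. Both are multiplicative in $M$, and
\begin{equation}\label{e:compound}
\det(\Id+sM)=\sum_{k=0}^ns^k\tr\Lambda^kM,\qquad M(\cof M)^*=(\det M)\Id.
\end{equation}
The orthogonal group $O(n)$ and the unit sphere carry their invariant
probability measures. The \emph{law} of a mapping on a measure space is its
image measure. As is usual in integral geometry, translations carry Lebesgue
measure, so a law may have infinite total mass.

\emph{Background and motivation.}
Let $f\in\GF$, let $R\in O(n)$ and put $S=R-\Id$. A \emph{(classical) cycle} is
a solution of
\begin{equation}\label{e:cycle}
z=\Prox_fRz,\quad\text{that is,}\quad Sz\in\partial f(z),
\end{equation}
and $d=Sz$ is its \emph{gap vector}. Since $\partial f$ is monotone and
\begin{equation}\label{e:trick}
\scal{x}{Sx}=-\tfrac12\|Sx\|^2,
\end{equation}
all cycles have the same gap vector. For the right shift on $X^m$ and
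$f=f_1\oplus\cdots\oplus f_m$, equation \eqref{e:cycle} reads
$z_i=\Prox_{f_i}z_{i-1}$ with $z_0=z_m$. The components $d_i=z_{i-1}-z_i$ are
the \emph{steps} of the cycle.

For two convex bodies the step length is their distance. Its law under random
motions is classical; see \cite{Schneider77} and \cite[Chapter~4]{Schneider}.
For $m$ bodies, the iterated kinematic formula \cite[Section~5.1]{SW} gives the
measure of the positions with a common point, which are those with $d=0$. For
$m\geq3$ and $d\neq0$, there is no distance problem to fall back on. Cycles
depend on the order of the sets \cite[Section~5.2]{ABRW}, and Baillon,
Combettes and Cominetti \cite{BCC} proved that no single functional has them as
its minimizers. We know of no earlier kinematic formula in this case.

Nonlinear equations containing a Haar orthogonal matrix have been studied as
$n\to\infty$, for instance in \cite{RSF} and, under a free independence
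hypothesis, in \cite{AS}. There the solution is described through scalar
self-consistency equations. For \eqref{e:cycle} we obtain a scalar equation
that is exact in every dimension. The closest exact result we know is the law
of the support of an optimal strategy in a random symmetric zero-sum game; see
Brandl \cite{Brandl} and the work of Roberts discussed there.

Our method is that of the Kac--Rice formula, in which one averages a Jacobian.
As in \cite{AT}, the average can be computed because the determinant appears
without an absolute value. Averaging over sign changes is also used in
\cite{Brandl} and, for minors, in \cite{MSS}. The commutation argument in
Theorem~\ref{t:order} is an instance of the multiplicity-one principle familiar
from Gelfand pairs.

\emph{Outline.}
Section~\ref{s:aux} collects the tools. Section~\ref{s:translate} treats
arbitrary isometric roots of the identity under translations.
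Section~\ref{s:motion} contains the independence of the order and the kinematic
formula. Haar isometries are the subject of Section~\ref{s:haar}.

\section{The associated Jacobian: change of variables and averaging}\label{s:aux}

We rely on three known results.

\begin{fact}[Simons; Bauschke--Wang]\label{f:BW}
\textup{(See \cite[Fact~2.1, Lemma~3.1, Theorems~2.4, 4.6 and~5.1]{BW}.)}
Let $R\in O(n)$ be a root of the identity and let $Y=(\Fix R)^\perp$.
\begin{enumerate}
\item $S$ maps $Y$ bijectively onto $Y$. If $Q_0\colon Y\to Y$ is its inverse,
then $-Q_0-\Id/2$ is skew.
\item Let $f\in\GF$ satisfy $Y\cap\dom f^*\neq\varnothing$ and put $g=f^*|_Y$.
Exactly one $d\in Y$ satisfies $Q_0d\in\partial g(d)$. It is called the
\emph{phantom gap vector}, and it equals $Sz$ for every classical cycle $z$.
\end{enumerate}
\end{fact}

\begin{fact}[area formula]\label{f:area}
\textup{(See \cite[Section~3.3]{EG}.)}
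Let $E$ be a Euclidean space, let $F\colon E\to E$ be Lipschitz, and let
$u\geq0$ be Borel. Then $F^{-1}(b)$ is at most countable for almost every $b$,
and
\[
\int_E u(x)\,|\det F'(x)|\dd x=\int_E\sum_{x\in F^{-1}(b)}u(x)\dd b.
\]
\end{fact}

\begin{fact}[Browder]\label{f:browder}
\textup{(See \cite{Browder}.)}
Let $N\colon X\to X$ be nonexpansive with $\Fix N\neq\varnothing$. As
$\lambda\uparrow1$, the fixed point of $\lambda N$ converges to the least-norm
element of $\Fix N$.
\end{fact}

If $\Fix N=\varnothing$, then the fixed point of $\lambda N$ tends to infinity
in norm, since any cluster point would be fixed by $N$.

\begin{lemma}\label{l:change}
Let $N$ be a nonexpansive mapping on a Euclidean space $E$ such that $\Id-N$ is
surjective. Then every nonnegative or integrable Borel function $\psi$ satisfies
\[
\int_E\psi(b)\dd b=\int_E\psi(x-Nx)\det(\Id-N'(x))\dd x.
\]
\end{lemma}
\begin{proof}
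Each fibre $(\Id-N)^{-1}(b)=\Fix(b+N)$ is nonempty and convex. Almost every
fibre is at most countable, and hence a singleton. Because $\|N'(x)\|\leq1$,
the determinant $\det(\Id-sN'(x))$ does not vanish for $0\leq s<1$. Therefore
$\det(\Id-N'(x))\geq0$. Now apply Fact~\ref{f:area}.
\end{proof}

\begin{lemma}\label{l:signs}
Write matrices in an orthonormal basis $e_1,\dots,e_n$, and let $\Sigma$ be the
group of the matrices $V=\operatorname{diag}(1,\pm1,\dots,\pm1)$. Let $M$ be an
$n\times n$ matrix. Then:
\begin{enumerate}
\item\label{i:even}
$2^{1-n}\sum_{V\in\Sigma}\det(\Id-MV)=1-\scal{Me_1}{e_1}$.
\item\label{i:odd}
$2^{1-n}\sum_{V\in\Sigma}\det V\det(\Id-MV)
=(-1)^n\big(\det M-\scal{(\cof M)e_1}{e_1}\big)$.
\item\label{i:diag}
Let $0\leq k\leq n$. A real or complex matrix that commutes with $\Lambda^kV$
for every $V\in\Sigma$ is diagonal.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:even} and \ref{i:odd}: Let
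$V=\operatorname{diag}(1,\varepsilon_2,\dots,\varepsilon_n)$. The columns of
$\Id-MV$ are $e_1-Me_1$ and $e_j-\varepsilon_jMe_j$ for $j\geq2$, so its
determinant is affine in each $\varepsilon_j$. The first average is the
constant term, which is $\det[e_1-Me_1,e_2,\dots,e_n]$. The second is the
coefficient of $\varepsilon_2\cdots\varepsilon_n$, which is
$(-1)^{n-1}\det[e_1-Me_1,Me_2,\dots,Me_n]$.

\ref{i:diag}: Let $\alpha\neq\beta$ be $k$-element index sets. Their symmetric
difference has at least two elements, so it contains some $j\neq1$. Let $V$
change the sign of $e_j$ only. Then $\Lambda^kV$ is diagonal, with opposite
signs at $\alpha$ and $\beta$. Hence the $(\alpha,\beta)$ entry of a commuting
matrix is zero.
\end{proof}

\section{Phantom gap vectors under random translations}\label{s:translate}

Let $R$, $Y$, $f$ and $g$ be as in Fact~\ref{f:BW}. For $t\in Y$, the conjugate
of $f(\cdot-t)$ restricts on $Y$ to $g+\scal{t}{\cdot}$. The phantom gap vector
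$d(t)$ of $f(\cdot-t)$ is therefore the unique solution of
\begin{equation}\label{e:dt}
Q_0d-t\in\partial g(d).
\end{equation}
Translations along $\Fix R$ do not change it. By Fact~\ref{f:BW}(i) and the
monotonicity of $\partial g$, the mapping $t\mapsto d(t)$ is $2$-Lipschitz. Let
$\nu_{f,R}$ be its law under Lebesgue measure on $Y$. All determinants in this
section are taken on $Y$.

\begin{theorem}\label{t:translate}
Let $R$ and $\tilde R$ be isometric roots of the identity with
$\Fix R=\Fix\tilde R=Y^\perp$.
\begin{enumerate}
\item\label{i:tformula}
Let $f\in\GF$ with $Y\cap\dom f^*\neq\varnothing$, and let
$P=\Prox_{g^*}\colon Y\to Y$. For every Borel function $\psi\geq0$,
\begin{equation}\label{e:translate}
\int\psi\dd\nu_{f,R}
=\frac{1}{\det(\Id-R)}\int_Y\psi(x-Px)\det(\Id-RP'(x))\dd x.
\end{equation}
\item\label{i:rigid}
$\nu_{f,R}=\nu_{f,\tilde R}$ holds for all such $f$ if and only if
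$\tilde R\in\{R,R^{-1}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{i:tformula}: Let $x,t\in Y$ and put $d=x-Px$. Then $Px\in\partial g(d)$
and $x-RPx=d-SPx$. If $x-RPx=St$, it follows that $Q_0d-t=Px$, and so $d=d(t)$.
Conversely, given $t$, put $x=d(t)+Q_0d(t)-t$. By \eqref{e:dt},
$Px=Q_0d(t)-t$, which gives $x-RPx=St$. Thus $\Id-RP$ is surjective on $Y$.
Substitute $b=St$ in $\int_Y\psi(d(t))\dd t$ and apply Lemma~\ref{l:change}.

\ref{i:rigid}: The mapping $P$ is a gradient, so $P'$ is symmetric almost
everywhere. Hence
\[
\det(\Id-RP')=\det(\Id-P'R^*)=\det(\Id-R^*P').
\]
Also $\det(\Id-R)=\det(\Id-R^*)$. By \eqref{e:translate},
$\nu_{f,R}=\nu_{f,R^{-1}}$.

Conversely, suppose that the laws agree for all $f$. Consider the skew
operators $W=-Q_0-\Id/2$ and $\tilde W=-\tilde Q_0-\Id/2$ belonging to $R$ and
$\tilde R$. Let $H$ be symmetric and positive definite on $Y$, and choose $f$
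with $f^*(x)=\frac12\scal{HP_Yx}{P_Yx}$. Then \eqref{e:dt} reads $t=(Q_0-H)d$,
so $\nu_{f,R}$ is $\det(H+\Id/2+W)$ times Lebesgue measure. Two polynomials
that agree on an open set are equal, so
\[
\det(H+W)=\det(H+\tilde W)\quad\text{for every symmetric }H.
\]
Let $u,v\in Y$ be orthonormal, and let $H$ be $s$ times the projector onto
$Y\cap\{u,v\}^\perp$. Comparing the coefficients of $s^{\dim Y-2}$ gives
$\scal{Wu}{v}^2=\scal{\tilde Wu}{v}^2$. By skewness and homogeneity,
\[
\scal{(W-\tilde W)u}{v}\,\scal{(W+\tilde W)u}{v}=0\quad\text{for all }u,v\in Y.
\]
This also holds if $\dim Y\leq1$, when $W=\tilde W=0$. One of the two
polynomial factors vanishes identically. Hence $\tilde Q_0=Q_0$ or
$\tilde Q_0=Q_0^*$, which means that $\tilde R=R$ or $\tilde R=R^*$.
\end{proof}

\begin{example}
Theorem~\ref{t:translate} applies even if no translate has a classical cycle.
Let $a\in\Fix R\setminus\{0\}$ and $f(x)=\exp\scal{a}{x}+\|P_Yx\|^2$. Then
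$0\in\dom f^*$, but $\nabla f$ never takes a value in $Y=\ran S$.
\end{example}

\section{Classical gap vectors under random motions}\label{s:motion}

In this section $m\geq2$, the functions $f_1,\dots,f_m\in\GF$ are
supercoercive, and $f=f_1\oplus\cdots\oplus f_m$. Put $P_i=\Prox_{f_i}$ and
$D_i=\Id-P_i$. Since $f_i^*$ is finite, $\partial f_i^*$ is bounded on bounded
sets. As $P_ix\in\partial f_i^*(D_ix)$, preimages of bounded sets under $D_i$
are bounded.

A \emph{position} is a pair $(U,t)$ with $U=(U_1,\dots,U_m)\in O(n)^m$,
$t\in X^m$ and $t_m=0$. We let $U$ act blockwise on $X^m$ and define
\[
f_{U,t}(x)=\sum_{i=1}^mf_i\big(U_i^*(x_i-t_i)\big),\qquad
\mathrm{d}\mu=\mathrm{d}U\dd t_1\cdots\mathrm{d}t_{m-1}.
\]
The condition $t_m=0$ removes the common translations, which do not affect the
gap vector.

An \emph{order} is a permutation $\tau=(\tau_1,\dots,\tau_m)$ of $(1,\dots,m)$
with $\tau_m=m$. Set $\tau_0=m$ and define an isometric $m$th root of the
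identity on $X^m$ by
\[
(R_\tau x)_{\tau_j}=x_{\tau_{j-1}}\qquad(1\leq j\leq m).
\]
Put $S_\tau=R_\tau-\Id$. Let $d^\tau(U,t)$ be the gap vector of $f_{U,t}$ and
$R_\tau$. Thus $d_i^\tau$ is the step made by the $i$th function when the
functions are visited in the order $\tau$.

\subsection{Independence of the order}

The steps of a cycle sum to zero. In order to use Fourier transforms, we first
allow their sum to be arbitrary.

\begin{lemma}\label{l:delta}
Fix an order $\tau$. For $U\in O(n)^m$ and $b\in X^m$, consider the inclusion
\begin{equation}\label{e:perturbed}
b+S_\tau p\in\partial f_{U,0}(p).
\end{equation}
\begin{enumerate}
\item\label{i:exist}
It has a solution $p$, and $\delta(U,b)=b+S_\tau p$ is the same for all
solutions. Moreover, $\sum_i\delta_i(U,b)=\sum_ib_i$.
\item\label{i:proper}
The mapping $\delta$ is continuous, and preimages of bounded sets under $\delta$
are bounded.
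\item\label{i:isgap}
Every $f_{U,t}$ has a classical cycle, and $d^\tau(U,t)=\delta(U,S_\tau t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{i:exist}: Fix $q\in\dom f$, and let $p$ solve \eqref{e:perturbed}. The
subgradient inequality and the monotonicity of $-S_\tau$ give
\begin{align*}
f(U^*p)&\leq f(q)+\scal{b+S_\tau p}{p-Uq}
\leq f(q)+\scal{b+S_\tau Uq}{p-Uq}\\
&\leq f(q)+(\|b\|+2\|q\|)(\|p\|+\|q\|).
\end{align*}
Since $f$ is supercoercive, $p$ stays bounded when $b$ does, uniformly in $U$.
So the maximally monotone operator $\partial f_{U,0}-S_\tau$ has an everywhere
locally bounded inverse, and is therefore surjective \cite[Chapter~21]{BC}.
Two solutions $p,\tilde p$ satisfy
$\scal{p-\tilde p}{S_\tau(p-\tilde p)}\geq0$, whence
$S_\tau p=S_\tau\tilde p$ by \eqref{e:trick}. Finally, the components of
$S_\tau p$ sum to zero.

\ref{i:proper}: Continuity follows from the bound on $p$, the closedness of the
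graph of $\partial f$, and uniqueness. If $\delta$ ranges over a bounded set,
then so do $U^*p\in\partial f^*(U^*\delta)$ and $b=\delta-S_\tau p$.

\ref{i:isgap}: Let $p$ solve \eqref{e:perturbed} for $b=S_\tau t$, and put
$z=p+t$. Then $\delta(U,b)=S_\tau z\in\partial f_{U,t}(z)$.
\end{proof}

\begin{lemma}\label{l:slice}
Let $\tau$ be an order and let $\varphi\in C_c(O(n)^m\times X^m)$. There is a
function $h_\tau\in C_c(X)$ such that
\[
h_\tau(0)=\int\varphi\big(U,d^\tau(U,t)\big)\dd\mu
\]
and such that, for every continuous $\eta\colon X\to\mathbb C$,
\begin{equation}\label{e:slice}
\int_X\eta h_\tau
=\sum_{k=0}^n(-1)^k\int_{O(n)^m}\int_{X^m}\eta\Big(\sum_iy_i\Big)\varphi(U,y)
\tr\big(\Lambda^kA_{\tau_m}\cdots\Lambda^kA_{\tau_1}\big)\dd x\dd U,
\end{equation}
where $y_i=U_iD_ix_i$ and $A_i=U_iP_i'(x_i)U_i^*$.
\end{lemma}
\begin{proof}
Define
\[
h_\tau(v)=\iint\varphi\big(U,\delta(U,b)\big)\dd b_1\cdots\mathrm{d}b_{m-1}\dd U,
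\qquad b_m=v-b_1-\dots-b_{m-1}.
\]
By Lemma~\ref{l:delta}\ref{i:proper}, the integrand is continuous and compactly
supported in $(U,b)$. Hence $h_\tau\in C_c(X)$. For $v=0$, substitute
$b=S_\tau t$, that is, $b_{\tau_j}=t_{\tau_{j-1}}-t_{\tau_j}$ for $j<m$. This
substitution is block triangular with diagonal blocks $-\Id$, so it preserves
Lebesgue measure. Lemma~\ref{l:delta}\ref{i:isgap} now gives the value of
$h_\tau(0)$.

Next fix $U$ and put $P=\Prox_{f_{U,0}}$. If $b=x-R_\tau Px$, then $p=Px$
solves \eqref{e:perturbed} and $\delta(U,b)=x-Px$. Every $b$ arises in this
way: take $x=p+\delta(U,b)$, where $p$ solves \eqref{e:perturbed}. Apply
Lemma~\ref{l:change} to $N=R_\tau P$ and replace $x$ by $Ux$. This gives
\begin{multline*}
\int\eta\Big(\sum_ib_i\Big)\varphi\big(U,\delta(U,b)\big)\dd b\\
=\int\eta\Big(\sum_iy_i\Big)\varphi(U,y)
\det\big(\Id-R_\tau(A_1\oplus\cdots\oplus A_m)\big)\dd x.
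\end{multline*}
By block elimination, the determinant equals
$\det(\Id-A_{\tau_m}\cdots A_{\tau_1})$. Expand it by \eqref{e:compound} and
integrate over $U$.
\end{proof}

The vector $U_i^*d_i^\tau$ is the $i$th step, written in the coordinates
attached to $f_i$.

\begin{theorem}\label{t:order}
The law of $(U_1^*d_1^\tau,\dots,U_m^*d_m^\tau)$ under $\mu$ is finite on
bounded sets and does not depend on the order $\tau$. In particular, the joint
law of the step lengths $(\|d_1^\tau\|,\dots,\|d_m^\tau\|)$ does not depend on
$\tau$.
\end{theorem}
\begin{proof}
Finiteness follows from Lemma~\ref{l:slice}. Let
$\varphi_1,\dots,\varphi_m\in C_c(X)$ and $\xi\in X$. In \eqref{e:slice}, take
$\varphi(U,y)=\prod_j\varphi_j(U_j^*y_j)$ and
$\eta(v)=\exp(\mathrm{i}\scal{\xi}{v})$. The integral factors, and we obtain
\begin{equation}\label{e:fourier}
\int_X\exp(\mathrm{i}\scal{\xi}{v})h_\tau(v)\dd v
=\sum_{k=0}^n(-1)^k\tr\big(M_{\tau_m,k}\cdots M_{\tau_1,k}\big),
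\end{equation}
where
\[
M_{j,k}=\int_{O(n)}\int_X\varphi_j(D_jx)\exp(\mathrm{i}\scal{\xi}{UD_jx})\,
\Lambda^k\big(UP_j'(x)U^*\big)\dd x\dd U.
\]
Choose an orthonormal basis with $\xi\in\RR e_1$, and let $V\in\Sigma$. Since
$V\xi=\xi$, the substitution $U\mapsto VU$ shows that
$M_{j,k}=(\Lambda^kV)M_{j,k}(\Lambda^kV)^{-1}$. By
Lemma~\ref{l:signs}\ref{i:diag}, the matrices $M_{1,k},\dots,M_{m,k}$ are all
diagonal in this basis. Therefore they commute.

It follows that the Fourier transform \eqref{e:fourier} does not depend on
$\tau$. Since $h_\tau\in C_c(X)$, neither does
$h_\tau(0)=\int\prod_j\varphi_j(U_j^*d_j^\tau)\dd\mu$. Integrals of such
products determine a locally finite Borel measure on $X^m$.
\end{proof}

\begin{example}
Translations alone do not suffice. Let $a,b$ be unit vectors with
$c=\scal{a}{b}\in\left]0,1\right[$, and let
\[
f_1=f_2=\tfrac12\|\cdot\|^2+\iota_{\RR a},\qquad
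f_3=f_4=\tfrac12\|\cdot\|^2+\iota_{\RR b}.
\]
Then $P_1=P_2=\frac12P_{\RR a}$ and $P_3=P_4=\frac12P_{\RR b}$. Fix $U=\Id$ and
put $P=\Prox_f$. The mapping $\delta(U,\cdot)$ is the inverse of
$(\Id-R_\tau P)(\Id-P)^{-1}$. This linear operator preserves the sum of the
components. Its determinant on $\{y\mid\sum_iy_i=0\}$ therefore equals its full
determinant $16\det(\Id-P_{\tau_4}\cdots P_{\tau_1})$. So the law of $d^\tau$
under translations has constant density $16-c^2$ for $\tau=(1,2,3,4)$, and
$16-c^4$ for $\tau=(1,3,2,4)$. The laws of the step lengths differ by the same
factor.
\end{example}

\subsection{A kinematic formula for convex bodies}

For $y\neq0$, let $\Pi_y$ be the projector onto $\{y\}^\perp$. For a convex
body $C$, an integer $0\leq k\leq n-1$ and $r>0$, put
\[
a_k(C,r)=\binom{n-1}{k}^{-1}\sum_{j=k}^{n-1}\binom jk
\frac{(n-j)\kappa_{n-j}}{n\kappa_n}\,\frac{V_j(C)}{r^{j}}.
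\]
We also set $a_n(C,r)=0$.

\begin{lemma}\label{l:body}
Let $C$ be a convex body, let $D=\Id-P_C$, and let $0\leq k\leq n$. Then every
$\psi\in C_c(X)$ satisfies
\begin{multline*}
\int_{O(n)}\int_X\psi(UDx)\,\Lambda^k\big(UP_C'(x)U^*\big)\dd x\dd U\\
=V_n(C)\psi(0)\Id+\int_X\psi(y)\,a_k(C,\|y\|)\,\Lambda^k\Pi_y\dd y.
\end{multline*}
\end{lemma}
\begin{proof}
Almost everywhere on $C$ we have $Dx=0$ and $P_C'(x)=\Id$. This gives the first
term.

Let $x\notin C$ be a point where $J=P_C'(x)$ exists, and put $u=Dx$. Since
$P_C(x+su)=P_Cx$ for $s>-1$, we have $Ju=0$. Hence $\det J=0$, which settles
the case $k=n$.

Let $k<n$, and choose an orthonormal basis with $u\in\RR e_1$. Average
$\Lambda^k(VJV^*)$ over all $V\in O(n)$ with $Vu=u$. The average is diagonal by
Lemma~\ref{l:signs}\ref{i:diag}. Its diagonal entries at index sets containing
$1$ vanish, because $VJV^*e_1=0$. The remaining diagonal entries are equal, by
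invariance under permutations of $e_2,\dots,e_n$. So the average is
$\binom{n-1}{k}^{-1}(\tr\Lambda^kJ)\,\Lambda^k\Pi_u$. Replacing $U$ by $UV$, we
see that $X\setminus C$ contributes
\begin{equation}\label{e:outside}
\binom{n-1}{k}^{-1}\int_{X\setminus C}\tr\Lambda^kP_C'(x)
\int_{\|w\|=1}\psi(\|Dx\|w)\,\Lambda^k\Pi_w\dd w\dd x.
\end{equation}

Now let $0\leq s<1$. We have $x+sP_Cx=(1+s)P_Cx+Dx$, and $Dx$ is normal to
$(1+s)C$ at $(1+s)P_Cx$. Hence $\dist(x+sP_Cx,(1+s)C)=\|Dx\|$.
Lemma~\ref{l:change} with $N=-sP_C$ and Steiner's formula \eqref{e:steiner}
give
\[
\int_{0<\|Dx\|\leq r}\det(\Id+sP_C'(x))\dd x
=\sum_{j=0}^{n-1}\kappa_{n-j}(1+s)^jV_j(C)r^{n-j}.
\]
Compare the coefficients of $s^k$ and differentiate in $r$. We find that the
image under $x\mapsto\|Dx\|$ of the measure $\tr\Lambda^kP_C'(x)\dd x$ on
$X\setminus C$ is
\[
\binom{n-1}{k}a_k(C,r)\,n\kappa_nr^{n-1}\dd r.
\]
Thus \eqref{e:outside} is the second term of the lemma in polar coordinates.
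\end{proof}

For $I=\{i_1<\dots<i_l\}\subseteq\{1,\dots,m\}$ with $l\geq2$, let
\[
Y_I=\Big\{y\in X^m\ \Big|\ \sum_iy_i=0,\ y_i=0\text{ for }i\notin I\Big\}.
\]
We equip $Y_I$ with the Lebesgue measure
$\mathrm{d}\lambda_I=\prod_{i\in I\setminus\{j\}}\mathrm{d}y_i$, which does not
depend on the choice of $j\in I$.

\begin{theorem}\label{t:kinematic}
Let $f_i=\iota_{C_i}$, where $C_1,\dots,C_m$ are convex bodies, and let
$\tau=(1,\dots,m)$. On $X^m\setminus\{0\}$, the law of the gap vector $d^\tau$
under $\mu$ is
\[
\sum_{|I|\geq2}\Big(\prod_{i\notin I}V_n(C_i)\Big)\rho_I\,\lambda_I,
\]
where
\[
\rho_I(y)=\sum_{k=0}^{n-1}(-1)^k
\tr\Lambda^k\big(\Pi_{y_{i_l}}\cdots\Pi_{y_{i_1}}\big)
\prod_{i\in I}a_k(C_i,\|y_i\|).
\]
\end{theorem}
\begin{proof}
By a partition of unity, it suffices to test against a function
$\varphi\in C_c(X^m)$ that vanishes whenever $\|y_j\|\leq\varepsilon$, for some
fixed $j$ and $\varepsilon>0$. Let $h_\tau$ be given by Lemma~\ref{l:slice},
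and let $\eta$ be continuous with support in $\{\|v\|<\varepsilon\}$. Apply
Lemma~\ref{l:body} to each pair of variables $(U_i,x_i)$ in \eqref{e:slice}.
This gives
\[
\int_X\eta h_\tau=\sum_{I}\Big(\prod_{i\notin I}V_n(C_i)\Big)
\int_{X^I}\eta\Big(\sum_{i\in I}y_i\Big)\varphi(y)\rho_I(y)\dd y,
\]
where $y_i=0$ for $i\notin I$. By our choice of $\varphi$ and $\eta$, only the
sets $I$ with $j\in I$ and $|I|\geq2$ contribute.

For such $I$, replace the variable $y_j$ by $v=\sum_{i\in I}y_i$. The integral
becomes $\int_X\eta h_I$, where
\[
h_I(v)=\int\varphi(y)\rho_I(y)\prod_{i\in I\setminus\{j\}}\mathrm{d}y_i,
\qquad y_j=v-\sum_{i\in I\setminus\{j\}}y_i.
\]
The integrand is continuous in $v$, because $\varphi$ vanishes near $y_j=0$. It
has bounded support. It is dominated by a constant multiple of the locally
integrable function $\prod_{i\in I\setminus\{j\}}\|y_i\|^{1-n}$. Hence $h_I$ is
continuous.

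Since $\eta$ is arbitrary, the continuous functions $h_\tau$ and
$\sum_I\big(\prod_{i\notin I}V_n(C_i)\big)h_I$ agree near the origin.
Evaluating them at $v=0$ proves the theorem.
\end{proof}

The only remaining part of the law is its atom at $0$. This is the measure of
the positions in which the bodies have a common point. By the iterated
kinematic formula \cite[Section~5.1]{SW}, it is a polynomial in their intrinsic
volumes. We obtain a Steiner formula for the length of the cycle.

\begin{corollary}
In the setting of Theorem~\ref{t:kinematic}, the law of the gap vector depends
on the bodies only through their intrinsic volumes. The function
\[
r\mapsto\mu\Big\{\sum_{i=1}^m\|d_i^\tau\|\leq r\Big\}\qquad(r\geq0)
\]
is a polynomial of degree $n(m-1)$, and it is the same for every order $\tau$.
\end{corollary}
\begin{proof}
By Theorems~\ref{t:order} and~\ref{t:kinematic}, only the polynomial form
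remains to be proved. Write $\rho_I=\sum_q\rho_{I,q}$, a finite sum over
integers $q\geq0$, with $\rho_{I,q}$ positively homogeneous of degree $-q$.
Fix an $I$ that has nonzero weight in Theorem~\ref{t:kinematic}. The measures
$\lambda_I$ are mutually singular and the law is finite on bounded sets, so
$\rho_I$ is locally $\lambda_I$-integrable. So is each $\rho_{I,q}$, since it
is a linear combination of dilates of $\rho_I$.

The integral of $\rho_{I,q}$ over $\{\sum_i\|y_i\|\leq r\}$ is a constant times
$r^{n(|I|-1)-q}$, and it tends to $0$ as $r\downarrow0$. So the constant
vanishes unless the exponent is positive. The exponent $n(m-1)$ arises only
from $|I|=m$ and $q=0$, in which case $\rho_{I,0}=1$.
\end{proof}

\begin{example}
Let $n=2$ and $I=\{1,\dots,m\}$. Let $\ell_i=2V_1(C_i)$ be the perimeter of
$C_i$, and let $\theta_i$ be the angle between $y_i$ and $y_{i+1}$, where
$y_{m+1}=y_1$. Then
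\[
\rho_I(y)=\prod_{i=1}^m\Big(1+\frac{\ell_i}{2\pi\|y_i\|}\Big)
-\prod_{i=1}^m\frac{\ell_i\cos\theta_i}{2\pi\|y_i\|}.
\]
\begin{enumerate}
\item For $m=2$ we recover the classical law $(\ell_1+\ell_2+2\pi r)\dd r$ of
the distance $r>0$.
\item Let $m=4$, let all $\ell_i>0$, and let $y=(a,-a,b,-b)$, where $a,b$ are
unit vectors with $c=\scal ab\in\left]0,1\right[$. The product of the cosines
is $c^2$ in the order $(1,2,3,4)$ and $c^4$ in the order $(1,3,2,4)$. So the
law of the full vector $d^\tau$ does depend on $\tau$, and the factors $U_i^*$
in Theorem~\ref{t:order} cannot be dropped.
\end{enumerate}
\end{example}

\section{Cycles and gap vectors of a Haar isometry}\label{s:haar}

In this section $R$ is Haar distributed on $O(n)$, unless stated otherwise, and
$w$ is uniformly distributed on the unit sphere. For a fixed vector $z$, the
vectors $Rz$ and $\|z\|w$ have the same law. A cycle, however, depends on all
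of $R$. The next result shows that the replacement is still exact.

\begin{theorem}\label{t:haar}
Let $T\colon X\to X$ be nonexpansive. Let $z$ and $\tilde z$ be the least-norm
solutions of
\[
z=T(Rz)\qquad\text{and}\qquad\tilde z=T(\|\tilde z\|w).
\]
Then every bounded Borel function $\varphi$ on $X\times X$ satisfies
\begin{equation}\label{e:haar}
\EE\,\varphi(z,Rz)=\EE\,\varphi(\tilde z,\|\tilde z\|w),
\end{equation}
where each integrand is taken to be $0$ when its equation has no solution.
\end{theorem}
\begin{proof}
It suffices to consider $\varphi\in C_c(X\times X)$.

Suppose first that $T$ is a smooth Banach contraction. For $b\in X$, let $z_b$
and $\tilde z_b$ solve $z_b=T(Rz_b)+b$ and $\tilde z_b=T(\|\tilde z_b\|w)+b$.
Both are Lipschitz in $b$, uniformly in $R$ and $w$. Let $\eta\in C_c(X)$. By
Lemma~\ref{l:change} and Fubini's theorem,
\begin{multline}\label{e:rice}
\int\eta(b)\,\EE\,\varphi(z_b,Rz_b)\dd b\\
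=\int\EE\Big[\eta\big(x-T(Rx)\big)\varphi(x,Rx)
\det\big(\Id-T'(Rx)R\big)\Big]\dd x.
\end{multline}
Fix $x\neq0$ and choose an orthonormal basis with $e_1=v=x/\|x\|$. Replacing
$R$ by $RV$ with $V\in\Sigma$ changes neither the law of $R$ nor the vector
$Rx$. By Lemma~\ref{l:signs}\ref{i:even}, we may therefore replace the
determinant by $1-\scal{T'(Rx)Rv}{v}$. Since $Rv$ is uniform on the sphere, the
expectation on the right of \eqref{e:rice} equals
\[
\EE\Big[\eta\big(x-T(\|x\|w)\big)\varphi(x,\|x\|w)
\big(1-\scal{T'(\|x\|w)w}{v}\big)\Big].
\]
The derivative of $N_w\colon x\mapsto T(\|x\|w)$ is the operator
$u\mapsto\scal{v}{u}\,T'(\|x\|w)w$, which has rank at most one. Hence the last
factor is $\det(\Id-N_w'(x))$. Applying Lemma~\ref{l:change} to $N_w$ gives
\[
\int\eta(b)\,\EE\,\varphi(z_b,Rz_b)\dd b
=\int\eta(b)\,\EE\,\varphi(\tilde z_b,\|\tilde z_b\|w)\dd b.
\]
Both expectations are continuous in $b$, and $\eta$ is arbitrary. So they agree
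at $b=0$.

Next let $T$ be any Banach contraction. Its mollifications obey the same
Lipschitz bound and converge to $T$ uniformly. The corresponding fixed points
converge, so \eqref{e:haar} holds for $T$.

Finally let $T$ be nonexpansive, and apply \eqref{e:haar} to
$T(\lambda\,\cdot)$ with $0<\lambda<1$. For $N=T\circ R$ or $N=N_w$, the fixed
point of $N(\lambda\,\cdot)$ is $1/\lambda$ times that of $\lambda N$. By
Fact~\ref{f:browder} and the comment following it, this point tends to the
least-norm fixed point of $N$ as $\lambda\uparrow1$, or to infinity if there is
none. Dominated convergence completes the proof.
\end{proof}

For $f\in\GF$ define
\[
r_f(w)=\inf\big\{r\geq0\ \big|\ \|\Prox_f(rw)\|=r\big\},\qquad
\inf\varnothing=+\infty.
\]
Let $K_f=\{v\in X\mid\scal uv\leq0\text{ for all }u\in\dom f^*\}$ be the
recession cone of $f$.

\begin{corollary}\label{c:haar}
Let $f\in\GF$.
\begin{enumerate}
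\item\label{i:law}
The least-norm cycle $z$ and the gap vector $d$, on the event that they exist,
have the same joint law as
\[
\big(\Prox_f(r_f(w)w),\ \Prox_{f^*}(r_f(w)w)\big)
\]
on the event $r_f(w)<+\infty$.
\item\label{i:prob}
If $f$ has a minimizer, then a cycle exists almost surely. Otherwise, the
probability that there is no cycle is $\mathbb P(w\in K_f)$.
\item\label{i:uniform}
If $f$ has a minimizer and $0$ is not a minimizer, then $Rz/\|z\|$ is uniformly
distributed on the unit sphere.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{i:law}: The solutions of $x=\Prox_f(\|x\|w)$ are the points $\Prox_f(rw)$
with $\|\Prox_f(rw)\|=r$. Use Theorem~\ref{t:haar} and the identity
$\Prox_f+\Prox_{f^*}=\Id$.

\ref{i:prob}: Put $p_r=\Prox_f(rw)$ and $u_r=rw-p_r\in\partial f(p_r)$. By
continuity, $r_f(w)=+\infty$ if and only if $\|p_r\|>r$ for all $r\geq0$.

Let $w\notin K_f$. Since $\ran\partial f$ is dense in $\dom f^*$, there are $p$
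and $u\in\partial f(p)$ with $\scal uw>0$. If $\|p_r\|>r$, then
$\scal{u_r}{p_r}\leq-\frac12\|u_r\|^2$. Combining this with
$\scal{u_r-u}{p_r-p}\geq0$ gives
\[
r\scal uw\leq\scal up+\scal{u_r}{u-p}-\tfrac12\|u_r\|^2
\leq\tfrac12\big(\|u\|^2+\|p\|^2\big).
\]
This fails for large $r$, so $r_f(w)<+\infty$.

Now let $w$ lie in the interior of $K_f$. Suppose that $p$ minimizes $f$. For
large $r$ we have $rw-p\in K_f$, and so $f(rw)\leq f(p)$ because $f=f^{**}$.
Then $p_r=rw$, and $r_f(w)<+\infty$. Suppose instead that $f$ has no minimizer.
Then $u_r\in\dom f^*\setminus\{0\}$, so $\scal{u_r}{w}<0$. Hence
$\|p_r\|\geq\scal{p_r}{w}>r$ for all $r$, and $r_f(w)=+\infty$.

The boundary of a convex cone meets the sphere in a null set, so \ref{i:prob}
follows from \ref{i:law}.

\ref{i:uniform}: Here $0<r_f(w)<+\infty$ almost surely. Apply
Theorem~\ref{t:haar}.
\end{proof}

\begin{example}\label{e:plane}
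Let $n=2$, let $\|c\|=1$, and let $f=\frac12\|\cdot-c\|^2$. Then
$z=(2\Id-R)^{-1}c$. The mean of $z$ is $c/2$ over rotations and $2c/3$ over
reflections, so $\EE z=7c/12$. On the other hand, if $\scal wc=\cos\theta$,
then $r_f(w)=\frac13\big(\cos\theta+\sqrt{3+\cos^2\theta}\big)$. The mean of
$\Prox_f(r_f(w)w)=\frac12(c+r_f(w)w)$ is again $7c/12$, as
Corollary~\ref{c:haar} requires.
\end{example}

Example~\ref{e:plane} also shows that $O(n)$ cannot be replaced by $SO(n)$ in
Theorem~\ref{t:haar}. For cycles of convex sets, however, both groups give the
same law.

\begin{theorem}\label{t:variational}
Let $C$ be a nonempty closed convex set with $0\notin C$. Let $R$ be Haar
distributed on $O(n)$ or on $SO(n)$. Then $z=P_CRz$ has a solution almost
surely, and its least-norm solution has the same law as the least-norm solution
of
\begin{equation}\label{e:fermat}
\underset{x\in C}{\operatorname{minimize}}\quad\|x\|-\scal wx.
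\end{equation}
\end{theorem}
\begin{proof}
Let $x\in C$. Since $N_C(x)$ is a cone and $x\neq0$,
\[
x=P_C(\|x\|w)\quad\Leftrightarrow\quad w-\frac{x}{\|x\|}\in N_C(x)
\quad\Leftrightarrow\quad x\text{ solves \eqref{e:fermat}}.
\]
The statement for $O(n)$ thus follows from Theorem~\ref{t:haar} and
Corollary~\ref{c:haar}\ref{i:prob}.

Haar measure on $SO(n)$ has density $1+\det R$ with respect to Haar measure on
$O(n)$. It remains to show that, for $R$ Haar distributed on $O(n)$,
\begin{equation}\label{e:parity}
\EE\big[\psi(z)\det R\big]=0\qquad\text{for every }\psi\in C_c(X).
\end{equation}
Let $T$ be a smooth Banach contraction, let $z_b$ be as in the proof of
Theorem~\ref{t:haar}, and let $\eta\in C_c^1(X)$. Write $r=\|x\|$ and $v=x/r$.
Repeat the averaging in \eqref{e:rice} with the additional factor $\det R$,
using Lemma~\ref{l:signs}\ref{i:odd} and $\cof R=(\det R)R$. This gives
\begin{multline*}
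(-1)^n\int\eta(b)\,\EE\big[\psi(z_b)\det R\big]\dd b\\
=\int\psi(x)\,\EE\Big[\eta\big(x-T(rw)\big)
\big(\det T'(rw)-\scal{(\cof T'(rw))w}{v}\big)\Big]\dd x.
\end{multline*}
The rows of $\cof T'$ are divergence free, by Piola's identity
\cite[Section~8.1.4]{Evans}. Hence the vector field
$y\mapsto\eta(x-Ty)(\cof T'(y))^*v$ has divergence
$-\scal{\nabla\eta(x-Ty)}{v}\det T'(y)$. The divergence theorem on the ball of
radius $r$ now yields
\begin{equation}\label{e:stokes}
(-1)^n\int\eta(b)\,\EE\big[\psi(z_b)\det R\big]\dd b=\int\psi(x)G(x)\dd x,
\end{equation}
where
\begin{multline*}
G(x)=\EE\big[\eta(x-T(rw))\det T'(rw)\big]\\
+\frac{1}{n\kappa_nr^{n-1}}\int_{\|y\|<r}
\scal{\nabla\eta(x-Ty)}{v}\det T'(y)\dd y.
\end{multline*}
Identity \eqref{e:stokes} extends to all Banach contractions by mollification.
Indeed, the mollified mappings converge uniformly, their derivatives converge
boundedly almost everywhere, and the image of $\mathrm{d}x\dd w$ under
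$(x,w)\mapsto\|x\|w$ is absolutely continuous.

Take $T=P_C(\lambda\,\cdot)$ with $0<\lambda<1$. As seen in the proof of
Lemma~\ref{l:body}, $\det T'(y)=0$ for almost every $y$ with
$\lambda y\notin C$. If $\lambda y\in C$ and $\|y\|\leq\|x\|$, then
\[
\|x-Ty\|=\|x-\lambda y\|\geq(1-\lambda)\|y\|\geq(1-\lambda)\dist(0,C)>0.
\]
So $G=0$ almost everywhere whenever $\eta$ is supported in the open ball of
radius $(1-\lambda)\dist(0,C)$ about the origin. By \eqref{e:stokes} and
continuity in $b$, we get $\EE[\psi(z_0)\det R]=0$. Letting $\lambda\uparrow1$
and using Fact~\ref{f:browder} proves \eqref{e:parity}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Problem \eqref{e:fermat} is Fermat's principle for a mirror. If the ray
from $0$ in the direction $w$ misses $C$, a solution is a point at which light
from the origin is reflected by $C$ into the direction $w$. If the ray meets
$C$, the least-norm solution is its first point in $C$.
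\item For $R$ Haar distributed on $O(n)$, Theorem~\ref{t:haar} shows that
$\|d\|^2/(2\|z\|)$ has the law of the optimal value of \eqref{e:fermat}. This
quantity therefore decreases stochastically when $C$ is enlarged.
\item A Haar isometry is a limit of roots of the identity. For even $m$,
rounding its rotation angles to multiples of $2\pi/m$ gives an isometry $R_m$
with $R_m^m=\Id$ and $\|R_m-R\|\leq\pi/m$. For a convex body, the gap vector
depends continuously on the isometry, by compactness and uniqueness. Hence
Corollary~\ref{c:haar}\ref{i:law} also gives the limiting law of the gap
vectors of the random roots $R_m$.
\end{enumerate}
\end{remark}

\end{document}
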